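\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lpoly}{\ell_{\mathrm{poly}}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\lp}{lp}

\title{Weak Infeasibility and Coupling in Second Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that a weakly infeasible problem with $m$ Lorentz
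cones can approach the cone along at most $m$ directions. We replace $m$ by the length of the
longest walk through distinct Lorentz cones that crosses every partition of the blocks no more
often than the rank of the coupling across that partition. This number never exceeds $m$, and it
is the exact worst case for any prescribed bounds on the coupling ranks. For example, a problem
made of subproblems with $\mu$ Lorentz cones each, joined by $p$ variables and $q$ constraints,
needs at most $(p+q+1)\mu$ directions, however many subproblems there are. A problem of
tree-depth $t$ needs at most $2^t-1$. Both bounds are attained. The upper bounds are proved for
products of arbitrary closed convex cones. They carry over to unattained optimal values,
infeasibility certificates and the singularity degree.
\end{abstract}

\section{Introduction}
Large second order cone programs are often assembled from many small pieces, such as the
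scenarios of a stochastic program. This paper studies how that structure limits weak
infeasibility. We consider the problem
\begin{equation*}
\text{find } x\in K\cap(L+c), \qquad K=K_1\times\dots\times K_N, \tag{$\mathcal F$}
\end{equation*}
written $(K,L,c)$, in which $L\subseteq\R^n$ is a subspace, $c\in\R^n$ and the $K_i$ are closed
convex cones. We speak of a second order cone feasibility problem (SOCFP) if each $K_i$ is a
Lorentz cone or is polyhedral. The problem is \emph{weakly infeasible} if $K\cap(L+c)=\emptyset$
and $\dist(K,L+c)=0$. In that case, the \emph{number of directions} $\delta(K,L,c)$ is the least
dimension of a subspace $L'\subseteq L$ such that $(K,L',c')$ is weakly infeasible for some
$c'\in L+c$.

Louren\c{c}o, Muramatsu and Tsuchiya showed that $\delta\le m$ for a SOCFP with $m$ Lorentz cones
\cite{LMTsocp}, after obtaining a similar result for semidefinite programs \cite{LMTsdp}. Liu and
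Pataki \cite{LP} gave a bound for general cones in terms of chains of faces of $K^*$. For
products, the best bound that we know of in the literature is
\begin{equation}\label{eq:old}
\delta(K,L,c)\le\sum_{i=1}^N\lpoly(K_i^*),
\end{equation}
where $\lpoly$ is the distance to polyhedrality, see Section 6 of \cite{LMTpoly}. For $m$ Lorentz
cones of dimension at least three, this is again $m$. These bounds do not look at $L$, so every
additional nonpolyhedral cone increases them.

Our first contribution is that only the cones on a \emph{single walk} have to be counted. To each
partition of the blocks we attach a coupling rank, which is a coordinate-free count of the
variables and constraints linking its parts. Theorem \ref{theo:main} bounds $\delta$ by the length
of the longest walk that visits block $i$ at most $\lpoly(K_i^*)$ times and crosses every
partition at most as many times as its coupling rank. The bound $m$ and the bound \eqref{eq:old}
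result from forgetting the crossing conditions.

Our second contribution is a converse for Lorentz and semidefinite cones. Whatever upper bounds
are prescribed for the coupling ranks, the longest walk gives the exact worst case (Theorem
\ref{theo:sharp}). In particular, $m$ cannot be lowered without information on $L$, and our bound
cannot be lowered using only bounds on coupling ranks.

Third, we work out the consequences for bordered and nested block structure, for scenario trees
and for sparse problems. The resulting bounds do not depend on the number of blocks. The same walk
also controls the number of facial reduction steps, and hence the exponent in H\"olderian error
bounds.

The main tool is the relaxation sequence of \cite{LMTsocp}, which is a form of conic expansion
\cite{LSZ,WM}, the dual of facial reduction \cite{BW}. What we add is a way of slicing every
subspace into layers, one for each relaxation step. A cone that is relaxed at some step must be
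tied, within the layer of that step, to a cone relaxed at the previous step. On the other hand, a
linking variable or constraint can affect only one layer. So each link can be used only once.

Structural bounds are known in neighboring settings. Tanigawa \cite{Tanigawa} related the
singularity degree of positive semidefinite matrix completion to the underlying graph. In integer
programming, tree-depth governs the size of Graver bases \cite{KLO,BKKPS}, and this suggested some
of the classes of problems considered here.

Section \ref{sec:notation} introduces coupling ranks and walks. Section \ref{sec:relax} extracts a
walk from a relaxation sequence. Section \ref{sec:main} proves the main theorem and its converse,
and Section \ref{sec:struct} treats structured problems. Sections \ref{sec:unatt} and
\ref{sec:status} deal with unattained optimal values and with facial reduction. Section
\ref{sec:conc} concludes.

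\section{Notation and preliminary notions}\label{sec:notation}
We write $\ri$, $\cl$ and $\spn$ for relative interior, closure and linear span. For a convex cone
$C$, the dual cone is $C^*$ and the lineality space is $\lin C=C\cap(-C)$. A Lorentz cone has the
form $\{(t,z)\mid t\ge\|z\|\}$. Our reference for convex analysis is \cite{Rock}.

Let $[N]=\{1,\dots,N\}$. For $x\in\R^n$, the block corresponding to $K_i$ is $x_i$, and the same
subscript denotes the factors of a product set. For $S\subseteq[N]$, the map $\pi_S:\R^n\to\R^n$
sets the blocks outside $S$ to zero.

The \emph{distance to polyhedrality} $\lpoly(C)$ of a closed convex cone is the largest number of
members of a strictly monotone chain of nonpolyhedral faces of $C$ \cite{LMTpoly}. We call
$\ell_i=\lpoly(K_i^*)$ the \emph{weight} of block $i$. It is $0$ for a polyhedral cone, $1$ for a
Lorentz cone of dimension at least three, and $s-1$ for the positive semidefinite cone of order
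$s$. The weight of $S\subseteq[N]$ is $\sum_{i\in S}\ell_i$.

For subspaces $U,V\subseteq\R^n$, let
\[
\Delta(U,V)=\dim U+\dim V-2\dim(U\cap V).
\]
This is a metric, see \cite{KK}, and $\Delta(U^\perp,V^\perp)=\Delta(U,V)$.

\begin{definition}[Coupling rank]
A subspace $U$ \emph{splits along} a partition $\cP$ of $[N]$ if $\pi_SU\subseteq U$ for every
$S\in\cP$. The \emph{coupling rank} of $L$ across $\cP$ is
\[
\rho_L(\cP)=\min\{\Delta(L,U)\mid U\text{ splits along }\cP\}.
\]
\end{definition}

This notion is modeled on the connectivity function of a matroid \cite{Oxley}. To see its meaning,
let $L=\{Ay\mid By=0\}$. Setting a variable to zero, deleting a row of $B$, or making a coordinate
of $\R^n$ free moves $L$ by at most one in the metric $\Delta$. Therefore, if removing $p$ linking
variables and $q$ linking rows leaves independent subproblems on the parts of $\cP$, then
$\rho_L(\cP)\le p+q$. Also, $U$ splits along $\cP$ if and only if $U^\perp$ does, so
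\begin{equation}\label{eq:selfdual}
\rho_{L^\perp}=\rho_L.
\end{equation}

\begin{definition}[Admissible walk]
A \emph{walk} of length $k\ge0$ is a sequence $(i_1,\dots,i_k)$ in $[N]$ in which each $i$ appears
at most $\ell_i$ times. It \emph{crosses} a partition $\cP$ at $j\in\{2,\dots,k\}$ if $i_{j-1}$
and $i_j$ lie in different parts of $\cP$.

Let $g$ assign a value in $\{0,1,\dots,\infty\}$ to every partition of $[N]$. The walk is
\emph{$g$-admissible} if it crosses every $\cP$ at most $g(\cP)$ times. We denote by $\tau(K,g)$
the largest length of a $g$-admissible walk.
\end{definition}

For a SOCFP, a walk is a list of distinct Lorentz cones, so $\tau(K,g)\le m$.

\section{Relaxation of products of cones}\label{sec:relax}
In this section we relax $K$ step by step and keep track of the blocks that change. We begin with
some standard facts about a single step.

\begin{lemma}\label{lem:radial}
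Let $C=C_1\times\dots\times C_N$ be a closed convex cone, let $d\in\ri(C\cap L)$ and let
$R=C+\R d$. Then:
\begin{enumerate}[i.]
\item $x\in R$ if and only if $x+td\in C$ for all large $t$. In particular, $R$ is the product of
the cones $R_i=C_i+\R d_i$.
\item $R\cap L\subseteq\lin R$.
\item $(\cl R_i)^*=C_i^*\cap\{d_i\}^\perp$, which is a face of $C_i^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item $i$ holds because $d\in C$, and item $iii$ follows from the definition of the dual cone. For
item $ii$, let $x\in R\cap L$. Then $x+td\in C\cap L$ for some $t$, so $x\in\spn(C\cap L)$. Since
$d\in\ri(C\cap L)$, we have $d-\epsilon x\in C$ for small $\epsilon>0$. Hence $-x\in R$.
\end{proof}

\subsection{Greedy relaxation sequence}
We use the relaxation sequences of \cite{LMTsocp}, with every direction taken in a relative
interior. Making each step as large as possible is a familiar device in facial reduction, see
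\cite{Sturm,LMTpoly}.

\begin{definition}[Greedy relaxation sequence]
A \emph{greedy relaxation sequence} for $(K,L)$ starts from $C^0=K$ and $G^0=\{0\}$. For every
$j\ge1$, we choose $d^j\in\ri(C^{j-1}\cap L)$ and set
\[
R^j=C^{j-1}+\R d^j,\qquad C^j=\cl R^j,\qquad G^j=\lin R^j.
\]
Block $i$ \emph{moves} at step $j$ if $d^j_i\notin\lin C^{j-1}_i$. It is \emph{critical} at step
$j$ if it moves and $C_i^{j-1}$ is not polyhedral.
\end{definition}

We fix such a sequence for the rest of the section. By Lemma \ref{lem:radial}, the sets $R^j$,
$C^j$ and $G^j$ are products over the blocks, and for $j\ge1$ we have
\begin{equation}\label{eq:basic}
G^{j-1}\subseteq\lin C^{j-1}\subseteq G^j,\qquad d^j\in R^j\cap L\subseteq G^j.
\end{equation}

\begin{lemma}\label{lem:critical}
Block $i$ is critical at no more than $\ell_i$ steps. If it is not critical at step $j$, then
$C^j_i=R^j_i$.
\end{lemma}
\begin{proof}
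By Lemma \ref{lem:radial}, the cones $(C_i^j)^*$ form a nonincreasing sequence of faces of
$K_i^*$. If $i$ is critical at step $j$, then $(C_i^{j-1})^*$ is not polyhedral. It also strictly
contains $(C_i^j)^*$, because $-d_i^j\in C_i^j\setminus C_i^{j-1}$. Thus the critical steps give a
strictly decreasing chain of nonpolyhedral faces of $K_i^*$.

If $i$ is not critical at step $j$, then $R_i^j$ either equals $C_i^{j-1}$ or is polyhedral. In
both cases it is closed.
\end{proof}

\subsection{Layers and walks}
For \emph{any} subspace $U\subseteq\R^n$ and $j\ge1$, we define the $j$-th \emph{layer} of $U$ by
\[
U^{[j]}=(U\cap G^j)+G^{j-1}.
\]
The spaces $G^j$ are always those of the fixed sequence for $(K,L)$, whatever $U$ is. Since they
are products, $\pi_SU\subseteq U$ implies $\pi_SU^{[j]}\subseteq U^{[j]}$.

\begin{lemma}\label{lem:layers}
For any subspaces $U$ and $V$, there are at most $\Delta(U,V)$ indices $j$ with
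$U^{[j]}\ne V^{[j]}$.
\end{lemma}
\begin{proof}
Suppose first that $U\subseteq V$, so that $U^{[j]}\subseteq V^{[j]}$. Put
$a_j=\dim(V\cap G^j)-\dim(U\cap G^j)$. As $G^{j-1}\subseteq G^j$, we have
\[
\dim U^{[j]}=\dim(U\cap G^j)-\dim(U\cap G^{j-1})+\dim G^{j-1},
\]
and likewise for $V$. Hence $a_j-a_{j-1}=\dim V^{[j]}-\dim U^{[j]}$. This difference is
nonnegative, and it is positive when the layers differ. Moreover, $a_0=0$ and
$a_j\le\dim V-\dim U$, because $(V\cap G^j)/(U\cap G^j)$ embeds into $V/U$. This proves the claim
for $U\subseteq V$. In general, compare both $U$ and $V$ with $U\cap V$ and add the two bounds.
\end{proof}

The next lemma is the key step. For semidefinite programs, Pataki and Touzov \cite{PT} observed
that two consecutive directions of a shortest facial reduction sequence must interact, since
otherwise they could be merged. Here we need such an interaction for every moving block, and we
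need it to take place within one layer.

\begin{lemma}\label{lem:pred}
Suppose that block $i$ moves at step $j\ge2$. Then there is a block $i'$, critical at step $j-1$,
which belongs to every set $S\subseteq[N]$ satisfying
\begin{equation}\label{eq:sep}
i\in S\quad\text{and}\quad\pi_SL^{[j]}\subseteq L^{[j]}.
\end{equation}
\end{lemma}
\begin{proof}
The set $[N]$ satisfies \eqref{eq:sep}. Since $\pi_{S\cap S'}=\pi_S\pi_{S'}$, the sets satisfying
\eqref{eq:sep} are closed under intersection. Let $S$ be the smallest one. It is enough to show
that some block of $S$ is critical at step $j-1$.

Suppose not. By Lemma \ref{lem:critical}, $d^j_h\in C_h^{j-1}=R_h^{j-1}$ for every $h\in S$. As
$R^{j-1}$ is a product, $\pi_Sd^j\in R^{j-1}$. By \eqref{eq:basic} we have $d^j\in L^{[j]}$, so
\eqref{eq:sep} gives
\[
\pi_Sd^j=v+z,\qquad v\in L,\quad z\in G^{j-1}=\lin R^{j-1}.
\]
Then $v=\pi_Sd^j-z$ lies in $R^{j-1}\cap L$, which is contained in $G^{j-1}$. Therefore
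$\pi_Sd^j\in G^{j-1}\subseteq\lin C^{j-1}$. Since $i\in S$, block $i$ does not move at step $j$,
which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:walk}
Suppose that some block is critical at step $k$. Then there is a walk $(i_1,\dots,i_k)$ such that,
for every $j\le k$ and every subspace $U$ with $U^{[j]}=L^{[j]}$:
\begin{enumerate}[i.]
\item some $u\in U$ has $u_{i_j}\ne0$;
\item if $j\ge2$, $i_j\in S$ and $\pi_SU\subseteq U$, then $i_{j-1}\in S$.
\end{enumerate}
This walk is $\rho_W$-admissible for every subspace $W$ whose first $k$ layers agree with those of
$L$. In particular, it is $\rho_L$-admissible.
\end{proposition}
\begin{proof}
Let $i_k$ be critical at step $k$. For $j=k,\dots,2$, let $i_{j-1}$ be the block that Lemma
\ref{lem:pred} provides for $i_j$ at step $j$. Each $i_j$ is critical at step $j$, so the sequence
is a walk by Lemma \ref{lem:critical}.

Let $U^{[j]}=L^{[j]}$. Then $d^j=u+z$ with $u\in U$ and $z\in G^{j-1}\subseteq\lin C^{j-1}$. Since
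$i_j$ moves at step $j$, we get $u_{i_j}\ne0$, which is item $i$. If $\pi_SU\subseteq U$, then
$\pi_SL^{[j]}\subseteq L^{[j]}$, so item $ii$ follows from the choice of $i_{j-1}$.

Finally, given $\cP$, choose $U$ splitting along $\cP$ with $\Delta(W,U)=\rho_W(\cP)$. If the walk
crosses $\cP$ at $j$, then item $ii$ shows that $U^{[j]}\ne L^{[j]}=W^{[j]}$. By Lemma
\ref{lem:layers}, this happens for at most $\rho_W(\cP)$ indices.
\end{proof}

\section{The number of directions needed to approach $K$}\label{sec:main}
We can now prove the main result. One subspace of directions serves for all $c$.

\begin{theorem}\label{theo:main}
Let $K=K_1\times\dots\times K_N$ be a product of closed convex cones and let $L$ be a subspace.
There is a subspace $L'\subseteq L$ with
\[
\dim L'\le\tau(K,\rho_L)
\]
such that, whenever $(K,L,c)$ is weakly infeasible, $(K,L',c')$ is weakly infeasible for some
$c'\in L+c$. In particular, $\delta(K,L,c)\le\tau(K,\rho_L)$.
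\end{theorem}
\begin{proof}
Take a greedy relaxation sequence for $(K,L)$. By Lemma \ref{lem:critical}, only finitely many
steps have a critical block. Let $k$ be the last of them, or $k=0$ if there are none. Put
$L'=\spn\{d^1,\dots,d^k\}$. Proposition \ref{prop:walk} gives $k\le\tau(K,\rho_L)$, and induction
on the steps gives $C^k\subseteq\cl(K+L')$.

No block is critical at step $k+1$. Hence $C^{k+1}=C^k+\R d^{k+1}$ by Lemma \ref{lem:critical},
and no block moves at step $k+2$ by Lemma \ref{lem:pred}. The latter means that
$R^{k+2}=C^{k+1}$, so \eqref{eq:basic} yields
\begin{equation}\label{eq:final}
C^{k+1}\cap L\subseteq\lin C^{k+1}.
\end{equation}
If a closed convex cone $C$ satisfies $C\cap L\subseteq\lin C$, then $C+L$ is closed, by Corollary
9.1.3 of \cite{Rock}. Thus $C^k+L=C^{k+1}+L$ is closed, and so it contains $\cl(K+L)$.

Now let $(K,L,c)$ be weakly infeasible. Then $c\in\cl(K+L)\subseteq C^k+L$, so there is
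$c'\in C^k\cap(L+c)$. As $c'\in\cl(K+L')$, we have $\dist(K,L'+c')=0$. Finally, $L'+c'$ is
contained in $L+c$ and therefore misses $K$.
\end{proof}

Every walk has length at most $\sum_i\ell_i$. Theorem \ref{theo:main} therefore contains the bound
$m$ of \cite{LMTsocp} and the bound \eqref{eq:old} of \cite{LMTpoly}. It is strictly better
unless some walk of this full length respects all the coupling ranks. Note also that the
construction of $L'$ makes no reference to partitions, so the structure of the problem need not be
known in advance.

We next show that every admissible walk can be realized. The construction adapts Khachiyan's
system $y_j\ge y_{j+1}^2$ and its arrow-shaped matrix form, see \cite{PT}.

\begin{theorem}\label{theo:sharp}
Suppose that each $K_i$ is a Lorentz cone, a positive semidefinite cone or a polyhedral cone, and
that not all of them are polyhedral. Then, for every $g$,
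\[
\max\{\delta(K,L,c)\mid (K,L,c)\text{ is weakly infeasible and }\rho_L\le g\}=\tau(K,g).
\]
\end{theorem}
\begin{proof}
Theorem \ref{theo:main} gives the inequality $\le$. For the other one, let $(i_1,\dots,i_k)$ be
any $g$-admissible walk with $k\ge1$. Such walks exist, because a walk of length one has no
crossings. We build a problem with $\rho_L\le g$ and $\delta=k$.

Take variables $y=(y_1,\dots,y_k)$ and set $y_{k+1}=1$. If block $i$ is visited at the times
$j_1<\dots<j_s$, where $s\ge1$, let
\[
M_i(y)=\begin{pmatrix}
y_{j_1}&&&y_{j_1+1}\\
&\ddots&&\vdots\\
&&y_{j_s}&y_{j_s+1}\\
y_{j_1+1}&\cdots&y_{j_s+1}&0
\end{pmatrix}.
\]
We define $x(y)\in\R^n$ block by block.
\begin{itemize}
\item If $i$ is not visited, then $x_i(y)=0$.
\item A visited semidefinite block has order $\ell_i+1\ge s+1$. We let $x_i(y)$ be $M_i(y)$ padded
with zeros, and $e_i=I$.
\item A visited Lorentz block has $s=1$. We let $x_i(y)=(y_{j_1},y_{j_1},2y_{j_1+1},0,\dots,0)$
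and $e_i=(2,0,\dots,0)$.
\end{itemize}
For each visited block, $e_i$ is an interior point of $K_i$, and for $\epsilon\ge0$ we have
$x_i(y)+\epsilon e_i\in K_i$ if and only if $M_i(y)+\epsilon I\succeq0$. The affine map
$y\mapsto x(y)$ is injective. Let $L+c$ be its image.

The variable $y_1$ occurs only in block $i_1$. For $j\ge2$, the variable $y_j$ occurs only in the
blocks $i_{j-1}$ and $i_j$. Given $\cP$, set $y_j=0$ for every $j$ at which the walk crosses
$\cP$. The resulting subspace of $L$ splits along $\cP$, so $\rho_L(\cP)\le g(\cP)$.

The problem is infeasible, because the last row of $M_{i_k}(y)$ contains a $1$ and has a zero on
the diagonal. For $t\ge1$ and $y_j=t^{3^{k-j}}$, $j\le k$, we have $y_{j+1}^2/y_j\le1/t$. Taking
Schur complements gives $M_i(y)+(k/t)I\succeq0$ for all visited $i$. Letting $t\to\infty$, we see
that the problem is weakly infeasible.

Now take any sequence of points $y$ along which $\dist(x(y),K)\to0$. As the $e_i$ are interior
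points, there are positive numbers $\epsilon\to0$ with $M_i(y)+\epsilon I\succeq0$ for all visited
$i$. The $2\times2$ principal minors give
\[
y_{j+1}^2\le\epsilon(y_j+\epsilon),\qquad j=1,\dots,k.
\]
Starting from $y_{k+1}=1$ and going down, we obtain $y_j\to\infty$ and $y_j/y_{j+1}\to\infty$ for
all $j\le k$. No nontrivial relation $\sum_{j=1}^{k+1}a_jy_j=0$ can hold along the sequence, since
its first nonzero term dominates the others. Hence no proper affine subspace of $L+c$ has distance
zero from $K$, and $\delta(K,L,c)=k$.
\end{proof}

We refer to the problem built in this proof as the \emph{Khachiyan problem} of the walk.

\section{Bounds for structured problems}\label{sec:struct}
In this section we estimate the length of admissible walks for some common classes of problems. For
a SOCFP, ``weight'' can be read as ``number of nonpolyhedral Lorentz cones''.

\subsection{Linking variables and linking constraints}
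\begin{corollary}\label{cor:border}
If $\rho_L(\cP)\le r$, then $\tau(K,\rho_L)$ is at most the total weight of the $r+1$ heaviest
parts of $\cP$. For every $r$ and every list of weights, not all zero, some SOCFP needs this many
directions.
\end{corollary}
\begin{proof}
An admissible walk crosses $\cP$ at most $r$ times, so it meets at most $r+1$ parts. For the
second claim, take the Khachiyan problem of a walk that exhausts the $r+1$ heaviest parts one after
another.
\end{proof}

Thus, subproblems of weight at most $\mu$ that are joined by $p$ variables and $q$ scalar
constraints need at most $(p+q+1)\mu$ directions. Consider, for instance, a two-stage problem with
three first-stage variables, linear first-stage constraints, and $10^6$ scenarios with two Lorentz
cones each. The bounds of \cite{LMTsocp,LMTpoly} give $2\cdot10^6$ directions. The true worst case
is $8$.

The subproblems may themselves be structured. We say that $(K,L)$ has \emph{type}
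$(r_1,\dots,r_T;\mu)$ if there are partitions $\cP_0=\{[N]\},\cP_1,\dots,\cP_T$, each refining the
previous one, and subspaces $U_0=L,U_1,\dots,U_T$ such that:
\begin{itemize}
\item $U_t$ splits along $\cP_t$;
\item $\Delta(\pi_SU_{t-1},\pi_SU_t)\le r_t$ for every $t\ge1$ and $S\in\cP_{t-1}$;
\item every part of $\cP_T$ has weight at most $\mu$.
\end{itemize}
In words, each subproblem of level $t-1$ falls apart once $r_t$ links of its own are removed. The
total number of links is not restricted.

\begin{corollary}\label{cor:nested}
If $(K,L)$ has type $(r_1,\dots,r_T;\mu)$, then $\tau(K,\rho_L)\le\mu\prod_{t=1}^T(r_t+1)$. For
$\mu\ge1$, some SOCFP of this type needs this many directions.
\end{corollary}
\begin{proof}
Fix a nonempty admissible walk and let $b_t$ be the number of parts of $\cP_t$ that it meets. We
refine only those parts. Start from $\cQ_0=\cP_0$ and $W_0=L$. For $t\ge1$, obtain $\cQ_t$ from
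$\cQ_{t-1}$ by subdividing, according to $\cP_t$, each part $S$ met by the walk. Obtain $W_t$ from
$W_{t-1}$ by replacing the summand $\pi_SU_{t-1}$ with $\pi_SU_t$ for each such $S$.

By induction, $W_t$ splits along $\cQ_t$, the walk meets the same parts in $\cQ_t$ as in $\cP_t$,
and $\pi_SW_t=\pi_SU_t$ on those parts. Also, $\Delta(W_{t-1},W_t)\le r_tb_{t-1}$. The walk
crosses $\cQ_t$ at least $b_t-1$ times, so
\[
b_t\le1+\Delta(L,W_t)\le1+\sum_{s=1}^tr_sb_{s-1}.
\]
Since $b_0=1$, induction gives $b_t\le\prod_{s\le t}(r_s+1)$. The length of the walk is at most
$\mu b_T$.

For the second claim, take the Khachiyan problem of a walk through $\mu\prod_t(r_t+1)$ Lorentz
cones. Setting $r_1$ variables to zero cuts it into $r_1+1$ consecutive pieces of equal length.
Each piece is cut in the same way by $r_2$ variables, and so on. Hence the problem has the required
type.
\end{proof}

\subsection{Scenario trees}
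Consider a rooted tree with $T$ levels and arbitrary branching. Each node $v$ has a vector $z_v$
of variables, of any dimension. It also has a \emph{state} $\sigma_v\in\R^r$, which is a linear
function of $z_v$ and of the state of its parent. The blocks are distributed among the nodes, with
weight at most $\mu$ at each node. The blocks at $v$ are affine functions of $z_v$ and of the state
of its parent. At the root, the parent's state is omitted. The set of all values of the blocks is
$L+c$.

\begin{corollary}\label{cor:tree}
Let $r\ge1$, $a_1=1$ and $a_{t+1}=(r-1)a_t+2$. For the problems just described,
\[
\tau(K,\rho_L)\le\mu\sum_{t=1}^Ta_t\le
\begin{cases}
\mu(2T-1)&\text{if }r=1,\\
\mu T^2&\text{if }r=2,\\
6\mu(r-1)^{T-1}&\text{if }r\ge3.
\end{cases}
\]
For $T\ge2$ and $\mu\ge1$, some SOCFP of this form needs $\mu(\sum_ta_t-1)$ directions.
\end{corollary}
\begin{proof}
For a node $v$, let $\cP_v$ have one part for the blocks in the subtree of each child of $v$, and
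one part for all other blocks. Empty parts are discarded. Imposing $\sigma_v=0$ gives a subspace of
$L$ that splits along $\cP_v$, so $\rho_L(\cP_v)\le r$.

Fix a nonempty admissible walk. Let $b_v$ be the number of children of $v$ whose subtrees it meets.
Let $\eta_v\in\{0,1,2\}$ count how many of its two ends lie strictly below $v$. If $b_v\ge1$, the
walk crosses $\cP_v$ at least $b_v+1-\eta_v$ times. Hence $b_v\le r-1+\eta_v$, and this also holds
if $b_v=0$. The numbers $\eta_v$ add up to at most $2$ on each level. By induction, the walk meets
the subtrees of at most $a_t$ nodes of level $t$. This gives the first inequality, and solving the
recurrence gives the second.

For the last claim, take an ordered tree whose root has $r+1$ children. On each level
$2,\dots,T-1$, give $r$ children to the leftmost and the rightmost node, and $r-1$ children to the
other nodes. Level $t$ then has $a_t$ nodes. List the nodes other than the root in depth-first
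order, from left to right. Put the leftmost node of each level after its descendants, and every
other node before its descendants. Give $\mu$ Lorentz cones to each listed node, and take the
Khachiyan problem of the walk through all these cones in this order. The walk crosses each $\cP_v$
at most $r$ times.

Assign each variable $y_j$ to the lowest common ancestor of the nodes in which it occurs. Let
$\sigma_v$ consist of the variables that are assigned to $v$ or to an ancestor of $v$ and that
occur strictly below $v$. For each such $y_j$, the walk crosses $\cP_v$ at $j$. So $\sigma_v$ has
at most $r$ components, and the problem has the required form.
\end{proof}

The worst case is therefore linear in the horizon for a scalar state, quadratic for a state of
dimension two, and exponential from dimension three on.

\subsection{Sparse problems}
Let $\Gamma$ be a graph with a nonempty vertex set $X$, and consider systems $c-Ay\in K$ with
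$y\in\R^X$, so that $L=\range A$. Let $X_i\subseteq X$ be the set of variables that occur in block
$i$. The system has \emph{pattern} $\Gamma$ if every $X_i$ is a clique of $\Gamma$. We denote by
$\delta(\Gamma)$ the largest number of directions needed by a weakly infeasible system with pattern
$\Gamma$. Here, any number of closed convex cones of any dimension is allowed.

Let $\lp(\Gamma)$ be the number of vertices of a longest path of $\Gamma$. The \emph{tree-depth}
$\td$ is $0$ for the empty graph, is the maximum over the components for a disconnected graph, and
is $1+\min_v\td(\Gamma-v)$ for a connected graph. We have $\td(\Gamma)\le\lp(\Gamma)$, and a path
with $2^t-1$ vertices has tree-depth $t$, see Chapter 6 of \cite{NO}.

\begin{theorem}\label{theo:sparse}
For every graph $\Gamma$,
\[
\lp(\Gamma)\le\delta(\Gamma)\le2^{\td(\Gamma)}-1.
\]
The lower bound is realized by a SOCFP, and it is an equality if $\Gamma$ is a forest. The upper
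bound is an equality if $\Gamma$ is a path with $2^t-1$ vertices.
\end{theorem}
\begin{proof}
For the lower bound, take the Khachiyan problem of a walk through $\lp(\Gamma)$ Lorentz cones and
place its variables along a longest path. Together with the upper bound, this also proves the last
claim.

For the upper bound, consider a weakly infeasible system with pattern $\Gamma$. Let $k$ be as in
the proof of Theorem \ref{theo:main}, so that $1\le\delta(K,L,c)\le k$. Let $(i_1,\dots,i_k)$ be
the walk of Proposition \ref{prop:walk}. For $Y\subseteq X$, let $U_Y$ be the span of the columns
of $A$ indexed by $Y$. For a component $Z$ of the induced graph $\Gamma[Y]$, put
$S_Z=\{i\mid X_i\cap Z\ne\emptyset\}$. Since $X_i$ is a clique, $X_i\cap Y\subseteq Z$ for all
$i\in S_Z$. Consequently,
\begin{equation}\label{eq:comp}
\pi_{S_Z}U_Y=U_Z\subseteq U_Y.
\end{equation}

Call $(I,Y)$ a \emph{good pair} if $I$ is a nonempty interval of $\{1,\dots,k\}$ and
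$U_Y^{[j]}=L^{[j]}$ for all $j\in I$. For a good pair, item $i$ of Proposition \ref{prop:walk}
shows that $X_{i_j}\cap Y\ne\emptyset$ for all $j\in I$. By item $ii$ and \eqref{eq:comp}, all these
sets lie in one component $Z$ of $\Gamma[Y]$. We prove, by induction on $t=\td(\Gamma[Z])$, that
$|I|\le2^t-1$.

Choose $v\in Z$ with $\td(\Gamma[Z]-v)=t-1$ and let $Y'=Y\setminus\{v\}$. By Lemma
\ref{lem:layers}, the spaces $U_Y$ and $U_{Y'}$ differ in at most one layer. Deleting that index
from $I$ leaves at most two nonempty intervals $I'$. Each $(I',Y')$ is a good pair whose component
is contained in $Z\setminus\{v\}$. If $t=1$, this set is empty, so there is no such $I'$ and
$|I|\le1$. Otherwise, induction gives $|I|\le1+2(2^{t-1}-1)=2^t-1$. Applying this to the good pair
$(\{1,\dots,k\},X)$ proves the upper bound.

Finally, let $\Gamma$ be a forest. The sets $X_{i_j}$ are vertices or edges of one tree, so some
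path $Q$ contains $X_{i_1}\cup X_{i_k}$. Suppose that some $X_{i_j}$ has a vertex $u\notin Q$. Let
$v$ be the vertex of $Q$ nearest to $u$, and let $Z$ be the component of $\Gamma-v$ containing $u$.
The walk visits $S_Z$, but starts and ends outside it. So it crosses $\{S_Z,[N]\setminus S_Z\}$ at
least twice. However, \eqref{eq:comp} with $Y=X\setminus\{v\}$ shows that this partition has
coupling rank at most one, a contradiction.

Hence every $X_{i_j}$ lies in $Q$. By item $i$ of Proposition \ref{prop:walk}, the first $k$ layers
of $U_{X\setminus Q}$ all differ from those of $L$. Lemma \ref{lem:layers} now gives
$k\le|Q|\le\lp(\Gamma)$.
\end{proof}

It follows that the number of directions is bounded over a class of patterns if and only if the
class does not contain arbitrarily long paths.

\section{Approaching an unattained optimal value}\label{sec:unatt}
In \cite{LMTsocp}, the directions are used to produce nearly optimal points of
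\begin{equation}\label{eq:D}
\theta=\sup\{b^Ty\mid c-Ay\in K\}.\tag{D}
\end{equation}
The same recipe works with our bound, at the price of one more link for the objective function.

\begin{corollary}
Suppose that $c-A\hat y\in\ri K$ and that $\theta$ is finite but not attained. Then there are
$k\le\tau(K,\rho_{\range A}+1)$ and vectors $y^*,y^1,\dots,y^k$, with $b^Ty^*=\theta$ and
$b^Ty^j=0$, that have the following property. For every $\beta\in[0,1)$, some point of the form
$(1-\beta)\hat y+\beta y^*+\sum_j\alpha_jy^j$ is feasible for \eqref{eq:D}.
\end{corollary}
\begin{proof}
We have $b\ne0$, so there is $\bar y$ with $b^T\bar y=\theta$. Let $L=\{Ay\mid b^Ty=0\}$, for which
$\rho_L\le\rho_{\range A}+1$. The problem $(K,L,c-A\bar y)$ is infeasible. Projecting a maximizing
sequence onto the hyperplane $b^Ty=\theta$ shows that it is weakly infeasible.

The proof of Theorem \ref{theo:main} yields $c'=c-Ay^*$ and $d^j=-Ay^j$, with $b^Ty^*=\theta$ and
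$b^Ty^j=0$. The vectors $c'$ and $d^j$ lie in $\spn K$, because every $C^j$ does. So $\beta c'+L'$
contains points of $\spn K$ arbitrarily close to $K$. Adding $(1-\beta)(c-A\hat y)\in\ri K$ to a
sufficiently close one gives a point of $K$.
\end{proof}

\section{Certifying the feasibility status}\label{sec:status}
The directions certify that $\dist(K,L+c)=0$. A certificate of weak infeasibility must also prove
infeasibility, which can be done by facial reduction \cite{BW,WM}. We now show that this half of
the certificate is just as short. Let $\tau^*=\tau(K^*,\rho_L)$, so that the weights are now
$\lpoly(K_i)$. For products of Lorentz, semidefinite and polyhedral cones,
$\tau^*=\tau(K,\rho_L)$. The next theorem sharpens Proposition 8 of \cite{LMTpoly}, which has
$\sum_i\lpoly(K_i)$ in place of $\tau^*$.

\begin{theorem}\label{theo:fr}
For every $(K,L,c)$ there are $k\le\tau^*$, vectors $s^1,\dots,s^{k+1}\in L^\perp$ and faces
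$F^0=K$, $F^j=F^{j-1}\cap\{s^j\}^\perp$, such that $s^j\in(F^{j-1})^*$ for all $j$, $c^Ts^j=0$ for
$j\le k$, and:
\begin{enumerate}[i.]
\item if $(K,L,c)$ is infeasible, then $c^Ts^{k+1}<0$;
\item if $(K,L,c)$ is feasible, then $c^Ts^{k+1}=0$ and there is $x\in(L+c)\cap\ri F^{k+1}$.
Moreover, $x_i\in\ri F_i^k$ whenever $F_i^k$ is not polyhedral.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V=L^\perp\cap\{c\}^\perp$ and take a greedy relaxation sequence for $(K^*,V)$. By Lemma
\ref{lem:radial}, $(C^j)^*=K\cap\{d^1,\dots,d^j\}^\perp$. Let $h$ be the least $j\ge0$ for which
$C^j\cap L^\perp$ contains a vector $s$ with $c^Ts<0$, and let $h=\infty$ if there is no such $j$.

Let $1\le j\le h$ and $s\in L^\perp\cap G^j$. For large $t$, both vectors $td^j\pm s$ belong to
$C^{j-1}\cap L^\perp$. Since $j-1<h$ and $c^Td^j=0$, this forces $c^Ts=0$. Thus $V$ and $L^\perp$
have the same layers up to index $h$. Proposition \ref{prop:walk} with $W=L^\perp$, together with
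\eqref{eq:selfdual}, shows that
\begin{equation}\label{eq:short}
\text{if some block is critical at a step }k\le h,\text{ then }k\le\tau^*.
\end{equation}

Suppose first that $h$ is finite, and let $s\in C^h\cap L^\perp$ satisfy $c^Ts<0$. A feasible $x$
would lie in $(C^h)^*$ and give $0\le s^Tx=s^Tc$, so the problem is infeasible. If $h\ge1$ and no
block were critical at step $h$, then $C^h=R^h$. In that case $s+td^h\in C^{h-1}\cap L^\perp$ for
large $t$, against the minimality of $h$. Hence $h\le\tau^*$ by \eqref{eq:short}. We take $k=h$,
$s^j=d^j$ for $j\le k$, and $s^{k+1}=s$.

Now suppose that $h=\infty$. Let $k$ be the last step with a critical block, or $k=0$ if there is
none, and let $s^j=d^j$ for $j\le k+1$. Then $k\le\tau^*$ by \eqref{eq:short}. Equation
\eqref{eq:final}, applied to $(K^*,V)$, reads $C^{k+1}\cap V\subseteq(F^{k+1})^\perp$.

If $L+c$ missed $\ri F^{k+1}$, then proper separation (Theorem 11.3 of \cite{Rock}) would give
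$s\in C^{k+1}\cap L^\perp$ such that either $c^Ts<0$, or $c^Ts=0$ and $s\notin(F^{k+1})^\perp$.
Both alternatives have been excluded. So there is $x\in(L+c)\cap\ri F^{k+1}$, and the problem is
feasible. Finally, no block is critical at step $k+1$, so $F_i^{k+1}=F_i^k$ whenever $F_i^k$ is not
polyhedral.
\end{proof}

For a feasible problem, item $ii$ says that the singularity degree is at most $\tau^*+1$. It also
says that the partial polyhedral Slater condition of \cite{LMTpoly} holds after at most $\tau^*$
facial reduction steps.

Louren\c{c}o \cite[Proposition 38]{Lourenco}, extending Sturm \cite{Sturm}, proved the following
for symmetric cones $K$. If that condition holds after $k$ steps, then for every bounded set $B$
there is $\kappa$ such that
\[
\dist(x,K\cap(L+c))\le\kappa\,\epsilon^{2^{-k}}
\]
whenever $x\in B$ and $\max\{\dist(x,K),\dist(x,L+c)\}\le\epsilon\le1$. By Theorem \ref{theo:fr},
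the exponent $2^{-\tau^*}$ is therefore always valid for symmetric cones. For subproblems with $\mu$
Lorentz cones each, joined by $p$ variables and $q$ constraints, this replaces $2^{-m}$ by
$2^{-(p+q+1)\mu}$. The constant $\kappa$ may still depend on the number of subproblems.

\section{Conclusion}\label{sec:conc}
We showed that the number of directions needed to approach a product of cones is bounded by the
length of one walk through the blocks, on which each link is used at most once (Theorem
\ref{theo:main}). For Lorentz and semidefinite cones, this is the exact worst case under any bounds
on the coupling ranks (Theorem \ref{theo:sharp}). For sparsity patterns, we determined the worst
case for each tree-depth and for each forest. We do not know whether $\delta(\Gamma)=\lp(\Gamma)$
holds for every graph.

\end{document}
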